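# On Forecasting Products of Time Series Below the Hankel Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

The analysis of multivariate singular spectrum analysis (mSSA) by Agarwal, Alomar and Shah handles a product of time series by multiplying their Hankel ranks. We study how much of this cost can be avoided. The signal is a product of a fixed number $m$ of independent sums of $G$ random sinusoids, so its Hankel rank is $(2G)^m$. We observe $N$ conditionally independent $\pm1$-valued series with this common mean. The signal-to-noise ratio $\nu$ per time step is at most inverse polylogarithmic in $G$, and all parameters are polynomially bounded in $G$. We show that the critical length of history is
$$\min\{G^m/\nu,\ (G^{2m+2}/\nu^4)^{1/3}\}\ \text{ for } N=1,\qquad \min\{G^m/\nu,\ G^2/\nu^2\}\ \text{ for } N\ge2.$$
A factor $G^\epsilon$ above it, a polynomial-time algorithm forecasts with vanishing relative error. A factor $D^{20m}$ below it, no polynomial of degree $D$ asymptotically improves on the zero forecast, provided $D\ge\log G$ and $\nu\le D^{-20m}$. Thus, for $m\ge3$ and $\nu=G^{-o(1)}$, one series can be forecast from $G^{2(m+1)/3+\epsilon}$ observations, polynomially fewer than its Hankel rank, and a second series lowers the exponent to $2$. Low-degree forecasters cannot improve either exponent. The lower bound rests on a new rank inequality for systems of signed partitions.

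## 1 Introduction

Many time series are built by multiplication, as when one periodic effect modulates another. Spectral methods treat the product as a single linear recurrence, whose order can far exceed the number of unknown parameters. We ask which of these two numbers determines the history needed to forecast.

**Setup.** For $n\in[N]$ we observe $X_n(t)=f(t)+\eta_n(t)\in\{\pm1\}$, where the noise is independent and centered given $f$. The mean is $f=\lambda g_1\cdots g_m$. Each $g_i$ is a sum of $G$ sinusoids with random frequencies and phases, scaled to unit variance. We write $\nu=N\lambda^2$.

**Goal.** We seek the smallest history $T$ from which $f$ can be forecast efficiently with mean squared error $o(\lambda^2)$. The zero forecast has error about $\lambda^2$.

### 1.1 Products in Multivariate Singular Spectrum Analysis

Agarwal, Alomar and Shah [1] analyze mSSA for series driven by latent factors of low Hankel rank. Their error bounds are a polynomial in the rank times $1/\sqrt{NT}$, up to a logarithm. Three features of that work lead to our question.

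First, their model class is closed under products, with ranks multiplying [1, Proposition 2.1]. For our signal this gives rank $(2G)^m$, although there are only $2mG$ parameters.

Second, they allow the noise variance $\sigma^2$ to vary in time, and they estimate it from the squared observations, whose mean is $f^2+\sigma^2$. Squaring is also a natural way to separate the factors of a product. With binary observations, however, $\sigma^2=1-f^2$ and the squares carry no information.

Third, they pool several series. Two series restore access to $f^2$, because $X_1(t)X_2(t)$ has mean $f(t)^2$.

### 1.2 Our Contributions

Define
$$T_1=\frac{G^m}{\nu},\qquad T_2=\frac{G^2}{\nu^2},\qquad T_4=\Big(\frac{G^{2m+2}}{\nu^4}\Big)^{1/3},\qquad 
T_*=\begin{cases}\min(T_1,T_4),&N=1,\\ \min(T_1,T_2),&N\ge2.\end{cases}$$
The subscript is the degree of the statistic that our algorithm uses. The results below concern the random model and the parameter range of Section 2.

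**A Lower Bound for Low-Degree Forecasters.** Let $D\ge\log G$ and $\nu\le D^{-20m}$. If $T\le T_*D^{-20m}$, every forecaster that is a polynomial of degree $D$ in the data has error at least $(1-1/D)\lambda^2$ (Theorem 4.1).

**A Matching Algorithm.** If $T\ge G^\epsilon T_*$, a polynomial-time algorithm has error $o(\lambda^2)$ (Theorem 4.2). For $m\ge3$ and $\nu=G^{-o(1)}$, it succeeds with fewer observations than the order of the recurrence.

**The Value of a Second Series.** For $m\ge3$ and $\nu=G^{-o(1)}$, passing from one series to two divides $T_*$ by $G^{2(m-2)/3-o(1)}$. A bound that depends on $N$ only through $NT$ would predict a factor of two.

Table 1: Length of history, up to factors $G^\epsilon$. The last column takes $m=5$ and $\nu=G^{-o(1)}$.

| Method | History | Matching low-degree bound | Example |
|---|---|---|---|
| Guarantees based on the rank [1, 3] | at least $T_1$ | – | $G^5$ |
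| This work, $N=1$ | $\min(T_1,T_4)$ | Yes | $G^4$ |
| This work, $N\ge2$ | $\min(T_1,T_2)$ | Yes | $G^2$ |
| Unlimited computation (Proposition 4.1) | at most $G/\nu$ | – | $G$ |

### 1.3 Literature Review

**Low-Rank Hankel Methods.** Later versions of [1] add a tensor variant, and [2] allows autoregressive noise. Their guarantees are still stated in terms of the rank. The strongest general denoising bound we know is due to Ostrovskii [3]: an unknown recurrence of order $s$ in unit Gaussian noise can be estimated efficiently with error $s/T$, up to logarithms. This is nearly minimax over all recurrences. With our rank and noise level, such a bound is useful only when $T\gtrsim T_1$.

**Multiplicative Noise.** The use of fourth-order statistics to find sinusoids under random amplitude modulation is classical; see Giannakis and Zhou [4]. We borrow this idea. Here the modulation is itself a signal to be recovered, and the number of sinusoids grows polynomially with $T$.

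**Sparse Phase Retrieval.** Recovering one factor from its square is a sparse phase retrieval problem. Jaganathan, Oymak and Hassibi [5] solve the noiseless discrete version for random supports of size $T^{1/2-\epsilon}$ by intersecting translates of the difference set. Our median step is a robust, off-grid form of their intersection step.

**Low-Degree Lower Bounds.** We use the cumulant method of Schramm and Wein [6]. A related problem is sparse tensor PCA [7]. There the entries of a product of sparse vectors occupy separate coordinates, whereas here they are superposed on one frequency axis. Low-degree bounds are standard evidence of computational hardness [8], but they do not rule out all efficient algorithms; see [9] for limits of the heuristic.

## 2 Product Model for Multivariate Time Series

Fix an integer $m\ge2$ and a constant $A$. Let $\mathbb T=\mathbb R/\mathbb Z$, let $\|x\|$ be the distance from $x$ to $0$ in $\mathbb T$, and put $e(x)=e^{2\pi\mathrm ix}$ and $H=2G$.

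**Property 2.1 (Signal).** The *harmonics* $(\omega_{ia},\phi_{ia})$, $i\in[m]$, $a\in[G]$, are independent and uniform on $\mathbb T^2$. Put $(\omega_{i,-a},\phi_{i,-a})=-(\omega_{ia},\phi_{ia})$ and
$$z_{ia}(t)=e(\omega_{ia}t+\phi_{ia}),\qquad g_i=H^{-1/2}\sum_{a\in\pm[G]}z_{ia},\qquad W=g_1\cdots g_m,\qquad f=\lambda W.$$

**Property 2.2 (Observations).** The signal is conditioned on the event $\mathcal E$ that $|f(t)|\le1/2$ for all $t\in[2T]$. Given the signal, the variables $X_n(t)\in\{\pm1\}$, $n\in[N]$, $t\in[2T]$, are independent with mean $f(t)$.

**Property 2.3 (Scaling).** We have $N,T,1/\lambda\le G^A$ and $\nu=N\lambda^2\le(\log G)^{-3m}$.

**Interpretation.** This is the factor model of [1] with one latent series, equal loadings and no missing data, with boundedness imposed on the observed window. Almost surely $W$ has $H^m$ distinct frequencies, so the rank bound of [1, Proposition 2.1] is attained.

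The conditioning is mild. Before conditioning, $\mathbb EW(t)^2=1$, and Hoeffding's inequality gives
$$\mathbb P\Big(\max_{i\in[m],\,t\in[2T]}|g_i(t)|>\Lambda\Big)\le4mTe^{-\Lambda^2/4}.\tag{1}$$
So, outside an event of superpolynomially small probability, $|g_i|\le\log G$ and $|W|\le\Gamma:=(\log G)^m$ on $[2T]$. These bounds imply $\mathcal E$ for large $G$. Note also that $T_*\ge G^2/\nu$.

## 3 Algorithm

**Notation.** The algorithm is given $m,A,G,\lambda$ and $\epsilon\in(0,1]$. Let $p\in\{1,2,4\}$ attain the minimum that defines $T_*$. Fix an even integer $k\ge2(m+5)/\epsilon$, and set
$$L=\lfloor T/(18k)\rfloor,\quad M=kL,\quad \delta=G^{\epsilon/2}/T,\quad J_0=\lceil2(A+2)/\epsilon\rceil,\quad J=(4m+2)J_0.$$
Let $\Omega\subset\mathbb T$ be the grid of spacing $1/(GT)$. In Steps 1–3 and their analysis, we move the time origin to $2M$. This preserves the law in Property 2.1.

Let $\tau_1,\tau_2,\tau_3$ be independent, each a sum of $k$ independent uniform variables on $\{-L,\dots,L\}$. We write $\langle\cdot\rangle$ for the average over them. Define sampling times as follows.

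- For $p=1$, let $t_1=\tau_1$. For $p=2$, let $t_1=t_2=\tau_1$. In both cases put $q=1$.
- For $p=4$, let $t_1=\tau_1$, $t_2=5M+\tau_2$, $t_3=8M+\tau_3$ and $t_4=t_2+t_3-t_1$, and put $q=3$. These four times range over disjoint intervals within the first $T$ observations.

Write $\mathbf t=(t_1,\dots,t_q)$ and $Z(t)=(N\lambda)^{-1}\sum_nX_n(t)$. For $p\ne2$, put $Z_u=Z$ for all $u$. For $p=2$, let $Z_1,Z_2$ be the corresponding averages over two disjoint groups of $\lfloor N/2\rfloor$ series. Finally, set $Q_1=H^{m/2}$, $Q_2=H$, $Q_4=H^{m+1}$, and $c_1=c_4=1$, $c_2=2$.

**Forecasting.**

1. (Polyspectrum) For $\alpha\in\mathbb T^q$, define
$$S(\alpha)=Q_p\Big\langle e(-\alpha\cdot\mathbf t)\prod_{u=1}^pZ_u(t_u)\Big\rangle.$$
2. (Align) Enumerate all guesses $(\beta_j,\psi_j)_{j\in[J]}\in(\mathbb T^q\times\mathbb T)^J$ on a grid of spacing $G^{-C}$, where $C=C(m,A)$ is large. For each guess and each $\omega\in\Omega$, put
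$$S_j(\omega)=c_p^{-1}e(-\psi_j)\,S\big(\beta_j+(\omega,0,\dots,0)\big).$$
Let $\widehat\Psi(\omega)$ be the median over $j$, taken separately for real and imaginary parts.
3. (Extract a Factor) For each guess, repeat the following $H$ times. Choose a remaining $\hat\omega\in\Omega$ that maximizes $|\widehat\Psi|$, record the phase $\hat\phi\in\mathbb T$ of $\widehat\Psi(\hat\omega)$, and delete the grid points within $2\delta$ of $\hat\omega$. Store the series $\operatorname{Re}H^{-1/2}\sum e(\hat\omega t+\hat\phi)$, clipped to $[-\log G,\log G]$.
4. (Output) Let $\mathcal C$ consist of all products of $m$ stored series. For $T<t\le2T$, let $\widehat W(t)$ be the average of $F(t)$ over $F\in\mathcal C$, with weights proportional to
$$\exp\Big(-\frac\nu4\sum_{T<s<t}(F(s)-Z(s))^2\Big).$$
Output $\hat f(t)=\lambda\widehat W(t)$.

Since $J$ is constant, this takes $G^{O(1)}$ operations. The exponent depends on $m,A,\epsilon$ and is large.

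## 4 Theoretical Results

### 4.1 Error Metric

A forecast $\hat f(t)$ may use all observations before time $t$. Its relative error is
$$\operatorname{Err}(\hat f)=\frac1{\lambda^2T}\sum_{t=T+1}^{2T}\mathbb E\big(\hat f(t)-f(t)\big)^2,$$
where the expectation is over signal and noise. Throughout, $G$ is sufficiently large in terms of $m,A,\epsilon$, and implied constants depend only on these three quantities.

### 4.2 Mean Estimation: Lower Bound

**Theorem 4.1 (Low-Degree Forecasters).** Let Properties 2.1–2.3 hold. Suppose that the integer $D\ge\log G$ satisfies $\nu\le D^{-20m}$ and $T\le T_*D^{-20m}$. Then for every $t\in[2T]$ and every polynomial $P$ of degree at most $D$ in $(X_n(s))_{n\in[N],\,s\ne t}$,
$$\mathbb E\big(P-f(t)\big)^2\ge(1-1/D)\lambda^2.$$

The polynomial may use future observations, so the theorem also covers imputation of a missing time step. Choosing the amplitude turns it into a rate.

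**Corollary 4.1.** Let $N,T\le G^A$ and $\log G\le D\le G$. Put
$$\nu_*=\min\Big\{1,\frac{G^m}T,\frac{G^{(m+1)/2}}{T^{3/4}}\Big\}\ \text{ if }N=1,\qquad\nu_*=\min\Big\{1,\frac{G^m}T,\frac G{\sqrt T}\Big\}\ \text{ if }N\ge2.$$
With binary observations, every forecaster of degree $D$ has mean squared error at least $\nu_*/(2ND^{20m})$ on some product of $m$ sums of $G$ sinusoids that is bounded by $1/2$ on $[2T]$.

*Proof.* Take $\nu=\nu_*D^{-20m}$, so that $T_*\ge D^{20m}T$. Apply Theorem 4.1 with a larger $A$. ∎

### 4.3 Mean Estimation: Upper Bounds

**Theorem 4.2 (Polynomial Time).** Let Properties 2.1–2.3 hold, let $\epsilon\in(0,1]$, and suppose that $T\ge G^\epsilon T_*$. Then the algorithm of Section 3 has $\operatorname{Err}(\hat f)\le G^{-\epsilon/4}$.

**Proposition 4.1 (Unlimited Computation).** Under Properties 2.1–2.3, some forecaster has $\operatorname{Err}(\hat f)=O(G\log G/(\nu T))$.

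**Interpretation.** Since $T_4=T_1^{2/3}T_2^{1/3}$, the three lengths coincide at $\nu=G^{2-m}$. Below this level, low-degree forecasters must pay for the full product of the ranks. Above it they need not, as far as the lower bound is concerned, and the algorithm indeed uses a shorter history. Proposition 4.1 shows that the obstruction is not a lack of information.

Corollary 4.1 also bears on the dependence on $T$ in [1]. For fixed $N\ge2$, polylogarithmic degree and $G^2\le T\le G^{2m-2}$, the worst-case error on products is at least $G/\sqrt T$, up to logarithms.

**Technical Innovations.** On a parallelogram $t_1+t_4=t_2+t_3$, the product $\prod_ug_i(t_u)$ has constant term $1/H$. Each factor therefore leaves peaks of height $H^{-(m+1)}$ in the trispectrum, against noise of size $T^{-3/2}\nu^{-2}$. Equating the two gives $T_4$. The main difficulty is to show that no larger configuration of times does better. Lemma A.2 does this.

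### 4.4 Variance Estimation

The same threshold applies to the variance problem of [1]. Let $X'_n(t)=\pm\sqrt{2+X_n(t)}$, with independent uniform signs. Given the signal, this series has mean zero and variance $2+f(t)$.

Since $X=(X')^2-2$, Theorem 4.2 forecasts this variance. Conversely, averaging a polynomial in $X'$ over the signs gives a polynomial in $X$ of no greater degree and no greater error. So Theorem 4.1 applies too.

## 5 Conclusion

For random products observed through binary noise, the history $G^m/\nu$ suggested by the Hankel rank can be reduced to $T_*$, up to a factor $G^\epsilon$. Low-degree polynomials cannot go substantially further. We do not prove hardness for all polynomial-time algorithms, and we do not claim that our algorithm is itself a low-degree polynomial. The gap between one and two series uses noise that hides $f^2$. The threshold for products with worst-case frequencies remains open.

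## References

[1] A. Agarwal, A. Alomar and D. Shah. On multivariate singular spectrum analysis. arXiv:2006.13448. Numbered statements refer to the version with this title.

[2] A. Alomar, M. Dahleh, S. Mann and D. Shah. SAMoSSA: Multivariate singular spectrum analysis with stochastic autoregressive noise. arXiv:2305.16491.

[3] D. M. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.

[4] G. B. Giannakis and G. Zhou. Retrieving random amplitude modulated harmonics using higher-order statistics. *Proc. SPIE* 2296, 1994.

[5] K. Jaganathan, S. Oymak and B. Hassibi. Sparse phase retrieval: Uniqueness guarantees and recovery algorithms. arXiv:1311.2745.

[6] T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 2022.

[7] D. Choo and T. d'Orsi. The complexity of sparse tensor PCA. arXiv:2106.06308.

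[8] A. S. Wein. Computational complexity of statistics: New insights from low-degree polynomials. arXiv:2506.10748.

[9] R.-D. Buhai, J.-T. Hsieh, A. Jain and P. K. Kothari. The quasi-polynomial low-degree conjecture is false. arXiv:2505.17360.

[10] V. P. Leonov and A. N. Shiryaev. On a method of calculation of semi-invariants. *Theory of Probability and Its Applications*, 1959.

[11] E. Giné, R. Latała and J. Zinn. Exponential and moment inequalities for U-statistics. arXiv:math/0003228.

[12] H. L. Montgomery and R. C. Vaughan. The large sieve. *Mathematika*, 1973.

[13] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

**Overview of Appendix.** Section A proves the lower bound. Section B collects standard inequalities. Section C analyzes the polyspectrum, and Section D completes the upper bounds.

## A Proofs – Lower Bound

### A.1 Helper Lemmas

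Write $\kappa$ for a joint cumulant. The first lemma is a form of the bound in [6].

**Lemma A.1.** Let $x$ and $(f_u)$ be finitely many bounded random variables with $|f_u|\le1/2$. Given them, let $X_u\in\{\pm1\}$ be independent with means $f_u$. Every polynomial $P$ of degree at most $D$ satisfies
$$\mathbb E(P(X)-x)^2\ge\mathbb Ex^2-\sum_{|S|\le D}4^{|S|}\kappa\big(x,(f_u)_{u\in S}\big)^2.$$

*Proof.* We may take $P$ multilinear. Let $\varepsilon_u$ be independent uniform signs. Generate $X_u$ as $\varepsilon_u$ with probability $1/2$, and otherwise as a fresh sign with mean $2f_u$. Then $\mathbb E[P(X)\mid\varepsilon,f]=P(f+\varepsilon/2)$. Average over $f$ and expand in $\varepsilon$. Jensen's inequality gives
$$\mathbb EP(X)^2\ge\sum_S4^{-|S|}\big(\mathbb E\,\partial_SP(f)\big)^2.$$
The moment–cumulant recursion, applied to each monomial, gives
$$\mathbb E[xP(X)]=\mathbb E[xP(f)]=\sum_S\kappa\big(x,(f_u)_{u\in S}\big)\,\mathbb E\,\partial_SP(f).$$
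Insert both in $\mathbb EP^2-2\mathbb E[xP]$ and complete the square for each $S$. ∎

**Definition A.1.** A *diagram* on $[d]$ consists of partitions $\pi_1,\dots,\pi_m$ whose join is $\{[d]\}$, together with a vector $s_B\in\{0,\pm1\}^d$ for each block $B$ of each partition. The vector $s_B$ has support $B$ and coordinate sum zero. Blocks of different partitions are counted separately.

Let $b$ be the total number of blocks, and let $r$ be the dimension of $V=\operatorname{span}\{s_B\}$. The diagram is *$p$-regular* if every nonzero vector in $V\cap\{0,\pm1\}^d$ has at least $p$ nonzero entries. A tuple of times *solves* the diagram if it is orthogonal to $V$.

Every vector in $V$ has sum zero, so a $\{0,\pm1\}$-vector in $V$ has support of even size. Hence all diagrams are 2-regular. A diagram solved by distinct times is 4-regular, since support of size two would force two times to be equal.

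**Lemma A.2 (Rank Inequality).** A $p$-regular diagram satisfies
$$b-m\le(r-1)+(m-2)\min\{r-1,\ d/p-1\}.$$

*Proof.* We use the following observation.

(∗) Take two partitions of a set $C$ with join $\{C\}$, and give each block a vector with entries $\pm1$ on that block and zero elsewhere. In any linear relation among these vectors, all coefficients have the same absolute value. In particular, the relations form a space of dimension at most one.

Indeed, each coordinate lies in exactly two blocks, so overlapping blocks have coefficients of equal absolute value. Connectivity does the rest.

*First bound.* Let $b_i=|\pi_i|$ and $n_i=|\pi_1\vee\pi_i|$. Applying (∗) to each block of $\pi_1\vee\pi_i$ gives $r\ge b_i+(b_1-n_i)$ for $i\ge2$. This join arises from $\pi_1$ by $b_1-n_i$ pairwise merges. The merges for all $i$ together connect the $b_1$ blocks, so $\sum_{i\ge2}(b_1-n_i)\ge b_1-1$. Summing over $i$ gives $(m-1)r\ge b-1$, that is,
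$$b-m\le(m-1)(r-1).$$

*Second bound.* Give each block the excess $\chi(B)=|B|/p-1$. This is nonnegative by regularity. We partition $[d]$ into sets $C_1,C_2,\dots$, each a union of blocks of $\pi_1$. Write $U_j=C_1\cup\dots\cup C_j$ and $U_0=\emptyset$.

Let $C_1$ be a block of $\pi_1\vee\pi_2$, and put $i_1=2$. Suppose $j\ge2$ and $U_{j-1}\ne[d]$. By connectivity, some block $B^*$ of some $\pi_{i_j}$ with $i_j\ge2$ meets both $U_{j-1}$ and its complement. Restrict $\pi_1$ and $\pi_{i_j}$ to that complement. Let $C_j$ be the block of the join of these restrictions that contains $B^*\setminus U_{j-1}$.

Let $\mathcal B_j$ consist of the blocks of $\pi_1$ and $\pi_{i_j}$ that meet $C_j$. They all lie in $U_j$. The families $\mathcal B_j$ are therefore disjoint, and their vectors form a block triangular matrix. Thus $r\ge\sum_jr_j$, where $r_j$ is the rank of the vectors of $\mathcal B_j$ restricted to $C_j$.

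Let $o_j$ count the points of $U_{j-1}$ covered by $\mathcal B_j$. Each is covered once, by a block of $\pi_{i_j}$. Hence
$$|\mathcal B_j|=\frac{2|C_j|+o_j}p-\sum_{B\in\mathcal B_j}\chi(B).$$
By (∗), $r_j\ge|\mathcal B_j|-1$. Suppose equality holds for some $j\ge2$. Then the restricted vectors satisfy a relation with all coefficients $\pm1$. The same combination of the full vectors lies in $V\cap\{0,\pm1\}^d$ and has exactly $o_j\ge1$ nonzero entries. Regularity forces $o_j\ge p$. In either case,
$$r_j\ge\frac{2|C_j|}p-\sum_{B\in\mathcal B_j}\chi(B)\qquad(j\ge2).$$
For $j=1$ the same bound holds with $1$ subtracted. The total excess of all blocks is $md/p-b$, so
$$r\ge 2d/p-1-(md/p-b).$$
This rearranges to $b-m\le(r-1)+(m-2)(d/p-1)$. ∎

### A.2 Proof of Theorem 4.1

Let $p=4$ if $N=1$, and $p=2$ otherwise. Put $t_1=t$. Lemma A.1 with $x=W(t_1)$ gives
$$\lambda^{-2}\,\mathbb E(P-f(t_1))^2\ge\mathbb E[W(t_1)^2\mid\mathcal E]-\sum_{d=1}^{D+1}(4\nu)^{d-1}\sum_{t_2,\dots,t_d}\kappa_{\mathcal E}\big(W(t_1),\dots,W(t_d)\big)^2.\tag{2}$$
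Here $\kappa_{\mathcal E}$ is the cumulant given $\mathcal E$. The times $t_2,\dots,t_d$ lie in $[2T]\setminus\{t_1\}$, and they are distinct when $N=1$.

**Step 1: Removing the conditioning.** Since $\lambda\le D^{-10m}$, inequality (1) gives $\mathbb P(\mathcal E^c)\le4mTe^{-D^{20}/16}$. We always have $|W|\le H^{m/2}$. The moment formula for cumulants and the bound $\sum_\pi|\pi|!\le d^d$ show that conditioning changes a cumulant of order $d$ by at most $2d^dH^{md/2}\,\mathbb P(\mathcal E^c)$.

Both this prefactor and the number of terms in (2) are $e^{O(D^2)}$, because $D\ge\log G$. So the right side of (2) is at least $1-e^{-D}-2\Sigma$, where $\Sigma$ is the same double sum with unconditioned cumulants.

**Step 2: Expanding in diagrams.** Expand the moments of each independent factor in cumulants, and group the terms by the join of the partitions. This gives the product formula of [10]:
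$$\kappa\big(W(t_1),\dots,W(t_d)\big)=\sum_{\pi_1\vee\dots\vee\pi_m=\{[d]\}}\ \prod_{i=1}^m\prod_{B\in\pi_i}\kappa\big((g_i(t_u))_{u\in B}\big).$$
The cumulant of a block $B$ equals $G(2/G)^{|B|/2}$ times the joint cumulant of the variables $\cos2\pi(\omega t_u+\phi)$, $u\in B$. The latter is at most $|B|^{|B|}$ in absolute value. It vanishes unless there are signs on $B$ with $\sum s_u=\sum s_ut_u=0$. Indeed, each nonzero moment needs such signs, and signs on disjoint sets can be concatenated.

Therefore the cumulant of $W$ is bounded in absolute value by $(2d)^{md}\sum G^{b-md/2}$, where the sum is over the diagrams solved by $(t_1,\dots,t_d)$. These diagrams are $p$-regular. They have $d\ge4$, since $d$ is even and $d=2$ would force $t_2=t_1$.

There are at most $(2d)^{md}$ diagrams. The solution space of each has dimension $d-r$ and contains the all-ones vector. With $t_1$ fixed, it thus has at most $(2T)^{d-1-r}$ points in $[2T]^d$. By Cauchy–Schwarz,
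$$\Sigma\le\sum_{d=4}^{D+1}8^d(2d)^{4md}\max\ \nu^{d-1}T^{d-1-r}G^{2b-md},\tag{3}$$
where the maximum is over $p$-regular diagrams on $[d]$.

**Step 3: Bounding one diagram.** Replace $T$ by the larger number $\bar T=T_*D^{-20m}$. Since $T_*\ge G^2/\nu$, we have $\bar T\ge G^2$. Put $x=\bar T/T_1$ and $h=\min\{r-1,d/p-1\}$. Lemma A.2 gives
$$\begin{aligned}\nu^{d-1}\bar T^{d-1-r}G^{2b-md}&=\nu x^{d-2}\,\bar T^{-(r-1)}G^{2(b-m)}\\&\le\nu x^{d-2}(G^2/\bar T)^{r-1}G^{2(m-2)h}\\&\le\nu x^{d-2}(G^{2m-2}/\bar T)^h.\end{aligned}$$
Now $0\le h\le(d-2)/p$ and $x^pG^{2m-2}/\bar T=(\bar T/T_p)^{p-1}$. So the last expression is at most
$$\nu\max\big\{\bar T/T_1,\ (\bar T/T_p)^{(p-1)/p}\big\}^{d-2}\le\nu D^{-10m(d-2)}\le D^{-10md}.$$
Since $8\le D$ and $2d\le D^2$, inequality (3) gives $\Sigma\le\sum_{d\ge4}D^{-3d}\le2D^{-12}$. The right side of (2) is therefore at least $1-1/D$. ∎

## B Concentration Inequalities

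Write $Y\prec y$ if, for all fixed $c,C>0$, we have $\mathbb P(|Y|>G^cy)\le G^{-C}$ for large $G$. This follows if $\|Y\|_{L^\ell}\le C_\ell\,y$ for every fixed $\ell$.

The functions of frequency below are $G^{O(1)}$-Lipschitz. A union bound over a net therefore makes our $\prec$ bounds uniform in frequency. We prove bounds on the signal before conditioning on $\mathcal E$, which at most doubles their failure probabilities.

**Theorem B.1 ([11, Proposition 2.4]).** Let $x_1,\dots,x_n$ be independent, and let $U=\sum_{\mathbf a}h_{\mathbf a}(x_{a_1},\dots,x_{a_j})$ be a sum over tuples of distinct indices. Suppose each kernel is bounded and has mean zero in each argument. Suppose also that, for every set of slots $F\subseteq[j]$,
$$\sum_{\mathbf a_F}\mathbb E_F|h_{\mathbf a}|^2\le v$$
for all values of the other indices and variables. Here $\mathbb E_F$ integrates the arguments in $F$. Then $\|U\|_{L^\ell}\le C_{j,\ell}\sqrt v$.

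The cited statement is for decoupled sums. To get this form, color the indices independently and uniformly with $j$ colors, and keep the tuples whose $i$th index has color $i$ for every $i$. The resulting sum is decoupled, and its average over colorings is $j^{-j}U$.

**Lemma B.1.** For fixed weights $|w(t)|\le1$ supported on at most $T$ integers,
$$\sup_\xi\Big|\sum_tw(t)W(t)e(\xi t)\Big|^2\prec T+T^2/G^m.$$

*Proof.* Expand $W$ and fix the signs of the $m$ indices. Apply Theorem B.1 with one slot per factor. For $F=\emptyset$ the bound is $H^{-m}T^2$. For $F\ne\emptyset$, Parseval's identity gives the bound $H^{|F|-m}T\le T$. ∎

**Lemma B.2.** Let the variables $\zeta_u(t)$ be independent, centered and sub-Gaussian with variance proxy $O(1/\nu)$. For a set $I$ of fixed size and deterministic coefficients $c$,
$$\sum_{(t_u)_{u\in I}}c\big((t_u)_{u\in I}\big)\prod_{u\in I}\zeta_u(t_u)\prec\nu^{-|I|/2}\|c\|_2.$$

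*Proof.* Apply the sub-Gaussian moment bound to one family $\zeta_u$ at a time, using Minkowski's inequality between steps. ∎

**Theorem B.2 (Large Sieve [12]).** If the points $\omega_a\in\mathbb T$ are $\delta$-separated, then over any $n$ consecutive integers $t$,
$$\sum_t\Big|\sum_ac_ae(\omega_at)\Big|^2\le(n+\delta^{-1})\sum_a|c_a|^2.$$

## C Proofs – Polyspectrum Analysis

Assume $T\ge G^\epsilon T_p$, with $p$ as in Section 3. Let $S_W$ be the statistic $S$ with every $Z_u$ replaced by $W$. In all three cases, $Q_p^2\asymp\nu^pT_p^{\,q}$.

**Lemma C.1 (Noise).** We have $\sup_\alpha|S(\alpha)-S_W(\alpha)|\prec G^{-\epsilon/2}$.

*Proof.* Condition on the signal and write $Z_u=W+\zeta_u$. Different values of $u$ use disjoint observations. So $S-S_W$ is a sum, over nonempty $I\subseteq[p]$, of forms as in Lemma B.2. It suffices to show $\nu^{-|I|}\|c\|_2^2\prec G^{-\epsilon}$ for each of them.

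For $p\le2$, each time has weight $O(1/T)$. Hence
$$\nu^{-|I|}\|c\|_2^2\prec Q_p^2/(\nu^pT)\lesssim G^{-\epsilon}.$$

For $p=4$, the weight of $(t_1,\dots,t_4)$ has the form
$$(2L+1)^{-3}\,\mathbf 1\{t_1+t_4=t_2+t_3\}\prod_uw_u(t_u),$$
where $0\le w_u\le1$ is supported on the range of $t_u$. Put $F_u(t)=w_u(t)W(t)e(-\alpha_ut)$, with $\alpha_4=0$. Let $F$ be the convolution of the $F_u$ with $u\notin I$, after reflecting those with $u\in\{2,3\}$. If $I=[4]$, let $F$ be the unit mass at zero.

Each coefficient is at most $O(Q_4T^{-3})$ times $|F|$ evaluated at a signed sum of $(t_u)_{u\in I}$. Therefore
$$\|c\|_2^2\lesssim Q_4^2\,T^{|I|-7}\|F\|_2^2.$$

Let $y=T/T_4\ge G^\epsilon$. Since $T_4\le T_1$, Lemma B.1 gives $\sup|\widehat F_u|^2\prec yT/\nu$. Also $\|F_u\|_2^2\prec T$. In Parseval's identity, use the second bound for one factor and the first for the others, of which there are at most two. This gives $\|F\|_2^2\prec y^2(T/\nu)^{4-|I|}$, which also holds for $I=[4]$. Thus
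$$\nu^{-|I|}\|c\|_2^2\prec y^2Q_4^2T^{-3}\nu^{-4}\asymp1/y\le G^{-\epsilon}.\qquad∎$$

For $p=1$, put $\mathcal P(\mathbf t)=H^{m/2}W(t_1)$.

For $p\in\{2,4\}$, call $\mathbf a\in(\pm[G])^p$ *trivial* if it has the form $(a,-a)$ or $(a,-a,-a,a)$, respectively. There are $H$ trivial tuples, and each has $\prod_uz_{ia_u}(t_u)=1$. Put
$$Y_i(\mathbf t)=\sum_{\mathbf a\text{ nontrivial}}\ \prod_uz_{ia_u}(t_u),\qquad\mathcal P=H+\sum_iY_i.$$
The next lemma shows that, for $p\in\{2,4\}$, the factors contribute additively to the polyspectrum.

**Lemma C.2 (Cross Terms).** We have $\sup_\alpha|S_W(\alpha)-\langle\mathcal P(\mathbf t)e(-\alpha\cdot\mathbf t)\rangle|\prec G^{-\epsilon/2}$.

*Proof.* For $p=1$ the difference is zero. Otherwise,
$$Q_p\prod_uW(t_u)=H^{1-m}\prod_i(H+Y_i)=\mathcal P+\sum_{I\subseteq[m],\,|I|\ge2}H^{1-|I|}\prod_{i\in I}Y_i.$$
Fix $I$. For each $i\in I$, fix the signs of the $a_u$ and the pattern of equalities among the $|a_u|$. There are $O(1)$ such choices. What remains is a sum over distinct harmonics, with one slot for each class of equal $|a_u|$ in each factor.

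A slot enters as $e(\omega\,\ell(\mathbf t)+\sigma\phi)$, where $\ell$ is the signed sum of its times and $\sigma$ is the sum of its signs. This has mean zero. If $\sigma\ne0$, integrate over $\phi$. If $\sigma=0$, nontriviality forces $p=4$, and $\ell$ equals $t_u-t_v$ or $2(t_u-t_v)$ for some $u\ne v$. This never vanishes, so we can integrate over $\omega$. In both cases $\ell$ is a nonzero linear form, since $\ell(1,\dots,1)=\sigma$.

We apply Theorem B.1. For $F=\emptyset$ the bound is $H^{2-2|I|}\le H^{-2}$. For $F\ne\emptyset$, let $r\in[q]$ be the rank of the forms of the slots in $F$.

Within one factor, the slots have disjoint sets of positions. The times $t_1,\dots,t_p$ satisfy only one linear relation. So $F$ has at most $r+1$ slots in each factor.

Next, expand the square of the average $\langle\cdot\rangle$ and integrate over the slots in $F$. The result is at most the probability that two independent copies of $\mathbf t$ agree on all forms in $F$. This probability is $O(T^{-r})$. Hence
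$$\sum_{\mathbf a_F}\mathbb E_F|h_{\mathbf a}|^2\lesssim H^{2-2|I|+|I|(r+1)}T^{-r}\le H^{2+m(r-1)}T^{-r}.$$
For $r=1$ this is $O(G^{-\epsilon})$. The cases $r=2,3$ occur only for $p=4$. For $r=3$ the bound is $H^{2m+2}/T^3=O(G^{-3\epsilon})$. For $r=2$ it is the geometric mean of the other two. ∎

## D Proofs – Forecasting Analysis

### D.1 Helper Lemmas

**Lemma D.1.** Under the conditions of Theorem 4.2, with probability $1-O(G^{-\epsilon/2})$, some $F\in\mathcal C$ satisfies
$$\frac1T\sum_{t\in[2T]}(F(t)-W(t))^2=O(\Gamma^2G^{-\epsilon/3}).$$

*Proof.* We first show that some guess recovers $g_1$. Put $\eta=G^{-\epsilon/3}$ and
$$K(x)=\langle e(x\tau_1)\rangle=\Big(\frac{\sin\pi(2L+1)x}{(2L+1)\sin\pi x}\Big)^k,\qquad\Psi(\omega)=\sum_{a\in\pm[G]}e(\phi_{1a})K(\omega_{1a}-\omega).$$
The kernel satisfies
$$0\le K\le1,\qquad1-K(x)\asymp\min(1,T^2\|x\|^2),\qquad K(x)=O(G^{-m-5})\ \text{ for }\|x\|\ge\delta.\tag{4}$$

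The function $\mathcal P$ is a sum of $O(G^{m+4})$ monomials $e(\xi\cdot\mathbf t+\psi)$, where the constant $H$ counts as $H$ monomials. Each coordinate of $\xi$ is a signed sum of $\mu$ frequencies, with $\mu=m$ for $p=1$ and $\mu=2$ otherwise. For example, when $p=4$, the tuple $\mathbf a$ of factor $i$ has
$$\xi=(\omega_{ia_1}-\omega_{ia_4},\ \omega_{ia_2}+\omega_{ia_4},\ \omega_{ia_3}+\omega_{ia_4}).\tag{5}$$
In all cases $T\ge G^{\mu+\epsilon}$, so $G^\mu\delta\le G^{-\epsilon/2}$.

**Step 1: The correct guess.** For $j\in[J]$, define $(\beta_j,\psi_j)$ by
$$y_j(\mathbf t)=e(\beta_j\cdot\mathbf t+\psi_j)=\begin{cases}z_{2j}(t_1)\cdots z_{mj}(t_1),&p=1,\\ z_{1j}(t_1),&p=2,\\ z_{1,3j-2}(t_2)\,z_{1,3j-1}(t_3)\,z_{1,3j}(t_4),&p=4.\end{cases}$$
Call the set of harmonics in $y_j$ *seed $j$*. The seeds are disjoint. The function $S$ and its Lipschitz constant are bounded by a power of $G$ depending only on $m,A$. So rounding this guess to the grid changes each $S_j$ by $O(1/G)$. By Lemmas C.1 and C.2, with probability $1-O(1/G)$,
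$$S_j(\omega)=c_p^{-1}\langle\mathcal P\,\bar y_j\,e(-\omega t_1)\rangle+O(\eta)\quad\text{for all }j,\omega.$$

View each coordinate of $\xi-\beta_j$ as a formal integer combination of the independent frequencies. Call a monomial *matched* if none of these coordinates involves seed $j$.

The matched monomials are exactly the products $z_{1a}(t_1)y_j$ whose harmonic $(1,|a|)$ is outside seed $j$, and each occurs $c_p$ times. This is immediate for $p\le2$. For $p=4$, the last two coordinates in (5) force $i=1$, $\{a_2,a_4\}=\{3j-2,3j\}$ and $\{a_3,a_4\}=\{3j-1,3j\}$. These conditions determine $a_2,a_3,a_4$.

Let $\Theta_j$ consist of all coordinates of the vectors $\xi-\beta_j$ that involve seed $j$, together with the frequencies of that seed and their negatives. It has $O(G^\mu)$ elements. Each involves at most $m$ frequencies outside seed $j$.

Call $j$ *bad for $\omega$* if some element of $\Theta_j$ is within $\delta$ of $\omega$ or of $0$. Suppose $j$ is not bad. By (4), the unmatched monomials then contribute $O(1/G)$ in total, as do the terms of $\Psi$ that belong to seed $j$. Hence $S_j(\omega)=\Psi(\omega)+O(\eta)$.

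**Step 2: Most seeds are good.** Fix $\omega\in\Omega$, and suppose at least $J/2$ seeds are bad. Choose a witness $\theta_j\in\Theta_j$ for each. Draw an arc from $j$ to another bad seed $j'$ if $\theta_j$ involves seed $j'$.

All out-degrees are at most $m$, so the underlying graph is $(2m+1)$-colorable. It therefore has an independent set of $J_0$ seeds. Each of their witnesses involves its own seed and none of the other chosen seeds.

Any fixed family of $J_0$ integer combinations with this property is independent and uniform on $\mathbb T$. A union bound over the seeds and their witnesses gives probability
$$O\big((G^\mu\delta)^{J_0}\big)=O(G^{-A-2}).$$
Since $|\Omega|\le G^{A+1}$, with probability $1-O(1/G)$ fewer than half of the seeds are bad at every grid point. Taking medians gives
$$\max_{\omega\in\Omega}|\widehat\Psi(\omega)-\Psi(\omega)|=O(\eta).$$

**Step 3: Locating the peaks.** With probability $1-O(G^2\delta)$, the $H$ points $\omega_{1a}$ are more than $4\delta$ apart. Then $\widehat\Psi(\omega)=e(\phi_{1a})K(\omega_{1a}-\omega)+O(\eta)$ within $\delta$ of $\omega_{1a}$, and $\widehat\Psi=O(\eta)$ outside these neighborhoods.

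The grid point nearest to each $\omega_{1a}$ has $|\widehat\Psi|\ge1-O(\eta)$. While such a point remains, the chosen maximizer lies within $\delta$ of some $\omega_{1a}$. The ensuing deletion removes that whole neighborhood and spares the nearest grid points of the other frequencies. So each frequency is chosen exactly once. By (4),
$$T\|\hat\omega_a-\omega_{1a}\|+\|\hat\phi_a-\phi_{1a}\|=O(\sqrt\eta).$$

**Step 4: Extrapolation.** Taylor expansion gives
$$e(\hat\omega_at+\hat\phi_a)-z_{1a}(t)=z_{1a}(t)\sum_{l\ge0}c_{al}(t/T)^l,\qquad|c_{al}|=O(\sqrt\eta/l!).$$
All $2T$ times of interest satisfy $|t|\le2T$. Apply Theorem B.2 for each $l$ and sum the resulting norms. The stored series then has root mean square error $O(\sqrt\eta)$ for $g_1$. Taking the real part and clipping cannot increase this error when $|g_1|\le\log G$.

By symmetry, other guesses recover $g_2,\dots,g_m$ to the same accuracy. Replacing the factors of $W$ one at a time proves the lemma. ∎

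The last lemma is the standard analysis of exponential weights [13], adapted to sub-Gaussian noise.

**Lemma D.2.** Fix a signal and a finite class $\mathcal C$, with $W$ and all $F\in\mathcal C$ bounded by $\Gamma$ on $[2T]$. With sums over $T<t\le2T$, the output step of Section 3 satisfies
$$\sum_t\mathbb E(\widehat W(t)-W(t))^2\le4\min_{F\in\mathcal C}\sum_t(F(t)-W(t))^2+\frac{16\log|\mathcal C|}\nu.$$

*Proof.* Put $\gamma=\nu/4$, $\Delta_F=F-W$ and $\zeta=Z-W$. Define
$$\Phi_t=\frac1{|\mathcal C|}\sum_F\exp\sum_{T<s\le t}\big(-\gamma\Delta_F(s)^2+2\gamma\Delta_F(s)\zeta(s)\big).$$
The summands of $\Phi_{t-1}$ are proportional to the weights used at time $t$.

Hoeffding's lemma gives $\mathbb Ee^{x\zeta(t)}\le e^{x^2/(2\nu)}$. Also $\gamma\Delta_F^2\le\nu\Gamma^2\le1$. Therefore
$$\mathbb E\,e^{-\gamma\Delta_F(t)^2+2\gamma\Delta_F(t)\zeta(t)}\le e^{-\gamma\Delta_F(t)^2/2}\le1-\gamma\Delta_F(t)^2/4.$$
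Using $\log x\le x-1$ and the convexity of the square, we get
$$\mathbb E\log(\Phi_t/\Phi_{t-1})\le-\frac\gamma4\,\mathbb E(\widehat W(t)-W(t))^2.$$
Sum over $t$. The claim follows from $\Phi_T=1$ and the bound $\mathbb E\log\Phi_{2T}\ge-\log|\mathcal C|-\gamma\sum_t\Delta_F(t)^2$, which holds for every $F$. ∎

### D.2 Proof of Theorem 4.2

Condition on the signal and the first $T$ observations. This fixes $\mathcal C$, and $\log|\mathcal C|=O(\log G)$. Recall that $\nu T\ge G^2$.

If $|W|\le\Gamma$ on $[2T]$ and the event of Lemma D.1 holds, Lemma D.2 bounds the relative error by $O(\Gamma^2G^{-\epsilon/3})$. If $|W|\le\Gamma$ but that event fails, the relative error is at most $4\Gamma^2$, and this has probability $O(G^{-\epsilon/2})$. The remaining case has relative error $O(H^m)$ and, by (1), superpolynomially small probability. Hence
$$\operatorname{Err}(\hat f)=O(\Gamma^2G^{-\epsilon/3})\le G^{-\epsilon/4}.\qquad∎$$

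### D.3 Proof of Proposition 4.1

Let $\mathcal C$ consist of all signals $W$ whose $2mG$ parameters lie on a grid of spacing $G^{-C}$, clipped to $[-\Gamma,\Gamma]$. Then $\log|\mathcal C|=O(G\log G)$. For large $C$, every signal with $|W|\le\Gamma$ on $[2T]$ is within $1/T$ of a member of $\mathcal C$ throughout that window. Apply Lemma D.2, and use (1) for the remaining signals. ∎
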